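# Provable Guarantees for Aligning Sign-Flip Equivalent Covariances with Application to Two-Sample Testing of Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When each latent variable is seen through its own block of surrogate measurements, the latent covariance matrix is identified only up to sign flips. Two groups of subjects therefore yield two matrices with unrelated signs. How many samples does it take to decide whether they agree? We answer this question for $p$ Gaussian latent variables and groups of sizes $n\le m$. Detecting a small Frobenius distance $\varepsilon$ modulo sign flips requires $n\gtrsim p/\varepsilon^2$ and $nm\gtrsim p^3/\varepsilon^4$. These conditions also suffice, apart from the cost of estimating the loadings. Thus the sign ambiguity multiplies the sample size of a balanced comparison by $\sqrt p$, and is free only when one group is $p$ times larger than the other. Although the distance modulo sign flips is NP-hard to compute, our main result is a polynomial-time estimator that aligns the signs at the minimax rate. It loses no logarithmic factor and assumes only that the covariances have bounded operator norm.

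## 1 INTRODUCTION

Studies of latent traits are often comparative: the goal is to learn whether the traits interact differently in patients and in controls. Long, Song and Honorio (2026) estimate the covariance between latent variables from high-dimensional surrogates. Since each loading vector is identified only up to sign, their guarantee holds modulo *sign-flip equivalence*. They then compare cocaine users with controls through the magnitude of a latent correlation.

With three or more latent variables, magnitudes no longer determine the equivalence class. A full comparison must account for exponentially many ways of matching the signs of the two groups. We ask what this costs, in samples and in computation.

The closest work is by Han, Rigollet and Stepaniants (2023), who align two covariances that differ by an unknown *permutation*. Their minimax squared error is $p\log p/n+\sqrt{p^3\log p/(nm)}$. Our rate has the same shape, with $\log p!$ replaced by $\log 2^p$. However, their optimal estimators solve quadratic assignment problems, and they leave open whether an efficient optimal estimator exists. We construct one for sign flips. The question for permutations is not addressed here.

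Sign alignment is also related to recovering binary labels from noisy pairwise products on an arbitrary graph. The efficient algorithms of Makarychev, Makarychev and Vijayaraghavan (2015) and Guruswami et al. (2023) take a known graph with independent errors, and lose polylogarithmic factors. Our graph has weights $\Sigma_{ij}^2$. It is unknown, its weights can all lie below the noise level, and its errors are dependent. Finally, when signs are known, the squared separation needed for covariance testing is of order $p/n$ (see Li and Chen, 2012; Cai and Ma, 2013).

**Contributions.** First, we show that testing sign-flip equivalence requires squared separation of order $p/n+p^{3/2}/\sqrt{nm}$. Second, we give a reweighted semidefinite program that aligns the signs at exactly this rate, for every ratio $m/n$. Third, we show that it needs only constant accuracy in the loading vectors. Fourth, we derive a polynomial-time two-sample test that matches the lower bound.

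## 2 NOTATION

The letters $c,C$ and the symbols $\lesssim,\asymp$ involve absolute constants only. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\mathcal F}$ for the Frobenius norm. An *array* $a$ is a symmetric $p\times p$ matrix with zero diagonal, indexed by pairs $e=\{i,j\}$. Its restriction to a set $A$ of pairs is $a1_A$, and $a(U,V)=\sum_{i\in U,j\in V}a_{ij}$. The entrywise product is $\circ$. For a vector $u$, let $\nabla_eu=u_i-u_j$, where $i<j$.

A nonnegative array is a weighted graph. Its *$\kappa$-strong components* (Benczúr and Karger, 1996) are the maximal vertex sets whose induced subgraph has no cut of weight less than $\kappa$. They partition the vertices, and $r(\kappa)$ denotes their number. They are found by repeatedly splitting along cuts of weight less than $\kappa$. Consequently:

**(S)** Pairs joining different $\kappa$-strong components have total weight at most $\kappa\, r(\kappa)$. Pairs inside a $\kappa$-strong component but not inside a $2\kappa$-strong one have total weight at most $2\kappa(r(2\kappa)-r(\kappa))$.

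## 3 MAIN RESULTS

We first give the model and the lower bound, then the population facts behind our estimator, and then the estimator and its guarantee. Proofs are in Appendices A and B.

### 3.1 Generative Model

We use two Gaussian copies of the model of Long, Song and Honorio (2026).

**Definition 1.** *The first group consists of $n$ independent copies of*
$$x_i=c_iz_i+\epsilon_i\in\mathbb R^{q_i},\qquad i=1,\dots,p.$$
*Here $q_i\ge2$ and $\|c_i\|=1$. The vectors $z\sim N(0,\Sigma)$ and $\epsilon_i\sim N(0,\sigma_i^2I)$ are independent, with $\Sigma\preceq I$ and $\sigma_i\le1$. We are given unit vectors $\hat c_i$, independent of the samples, with $\min_\pm\|\hat c_i\mp c_i\|^2\le\zeta\le1$.*

*An independent second group of size $m$ satisfies the same conditions with its own parameters, marked by primes. We assume $p_0\le p\le n\le m$ for an absolute constant $p_0$.*

Section 4 explains how sparse PCA supplies the $\hat c_i$.

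**Definition 2.** *With $F$ ranging over diagonal matrices with diagonal entries $\pm1$, let*
$$\operatorname{dist}(\Sigma,\Sigma')=\min_F\|\Sigma-F\Sigma'F\|_{\mathcal F},\qquad \eta=\frac1n+\sqrt{\frac p{nm}}.$$
*The matrices are sign-flip equivalent if their distance is zero.*

Negating both $c_i$ and $z_i$ changes neither the data nor this distance. We therefore orient the latent variables in each group so that $\hat c_i^Tc_i>0$.

**Theorem 1.** *The following hold even if the latent vectors are observed and all eigenvalues of $\Sigma,\Sigma'$ lie in $[1/16,1]$.*

1. *For every test of $\operatorname{dist}=0$ against $\operatorname{dist}^2\ge cp\eta$, the two worst-case error probabilities sum to at least $1/2$.*
2. *For every estimator $\hat F$, there is a sign-flip equivalent pair for which $\|\Sigma-\hat F\Sigma'\hat F\|_{\mathcal F}^2\ge cp\eta$ with probability greater than $0.1$.*

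At $n=p$ we have $p\eta\ge1$, and fewer samples cannot help. The assumption $n\ge p$ is therefore necessary for any separation below a small constant.

### 3.2 Population Properties

Two examples show why the obvious methods fail. First, let $\Sigma$ and $\Sigma'$ consist of $3\times3$ diagonal blocks with diagonal $1/2$, and with off-diagonal entries $1/8$ and $-1/8$ respectively. All magnitudes agree, yet $\operatorname{dist}^2=p/24$.

Second, let $\Sigma,\Sigma'=I/2\pm A/(2p)$, where $A$ is an adjacency matrix. Then $p^2\operatorname{dist}^2/2$ is the least number of edges left uncut by a bipartition. This number is NP-hard to compute and, given the Unique Games Conjecture, to approximate within any constant (Khot et al., 2007). An efficient optimal method must therefore use the randomness of the errors.

Let $\Gamma$ be the covariance of the scores $(\hat c_i^Tx_i)_{i\le p}$, and define $\Gamma'$ likewise. Errors in the loadings shrink the off-diagonal entries but do not alter their signs.

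**Lemma 1.** *We have $\Gamma\preceq2I$ and $\|\Gamma-\operatorname{diag}(\sigma_i^2)-\Sigma\|_{\mathcal F}\le\zeta\sqrt p$, and likewise in the second group. If $\Sigma'=F\Sigma F$ with $F=\operatorname{diag}(f)$, then*
$$w_e:=f_if_j\Gamma_e\Gamma'_e/\eta\ge0,\qquad \eta w_e\asymp\Sigma_e^2\asymp\Gamma_e^2\asymp(\Gamma_e')^2.$$

In the rest of Section 3, we assume $\Sigma'=F\Sigma F$. The aim is to find signs $\hat f$ such that the pairs with $\hat f_i\hat f_j\ne f_if_j$ have total $w$-weight $O(p)$.

### 3.3 Empirical Estimator

Hyperplane rounding (Goemans and Williamson, 1995) turns a relaxed error $d$ on a pair into an error probability of order $\sqrt d$. We offset this loss by giving more weight to pairs in well-connected parts of the graph. For large entries we estimate connectivity directly. For small entries we estimate only degrees, which turn out to suffice.

Split each group into seven equal batches, discarding any remainder. Let $S$ be the sample covariance of the scores in one batch of the first group. Let $S',S'_0,S'_1,S'_2$ be those of four batches of the second. Sample covariances use the known mean zero. Set $L=\lfloor\frac13\log_2p\rfloor$ and $K=2^L$.

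**Step 1 (heavy pairs).** Call $e$ *heavy* if $(S'_0)_e^2/\eta\ge1/K$, and *light* otherwise. Put $\tilde w_e=(S'_0)_e^2/\eta$ on heavy pairs and $\tilde w_e=0$ on light pairs. Let $H_0$ be the set of heavy pairs. For $1\le k\le L$, let $H_k$ contain the heavy pairs inside a $2^k$-strong component of $\tilde w$.

**Step 2 (light pairs).** Put $\hat w_e=(S'_1)_e(S'_2)_e/\eta$ on light pairs and $\hat w_e=0$ on heavy pairs. Let $V_0=\{1,\dots,p\}$. For $1\le k\le L$, obtain $V_k$ from $V_{k-1}$ by repeatedly deleting a vertex whose $\hat w$-degree in the current set is below $2^k$. Let $\Lambda_k$ contain the light pairs inside $V_k$.

**Step 3 (optimization).** Set $A_k=H_k\cup\Lambda_k$ and $\omega_e=\sum_{k=0}^L2^k1[e\in A_k]$. Find a feasible $\hat X$ within additive error $1$ of the optimum of
$$\max_X\ \sum_e\omega_e\frac{S_eS'_e}{\eta}X_e .\tag{1}$$
The constraints are $X\succeq0$, $X_{ii}=1$, and $1+sX_{ij}+tX_{jl}+stX_{il}\ge0$ for all $i,j,l$ and $s,t\in\{\pm1\}$. They make $1-|\hat X_{ij}|$ a semimetric.

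**Step 4 (rounding).** Write $\hat X_{ij}=v_i^Tv_j$. Draw $t$ uniformly from $\{1,\dots,\lceil\sqrt{\log p}\rceil\}$ and set $\Delta=2^{-t-2}$. Sample a partition into clusters of diameter at most $\Delta$ that separates each pair with probability at most $C(1-|\hat X_{ij}|)\log p/\Delta$. Such a partition can be sampled efficiently in any finite semimetric space (Bartal, 1996).

In each cluster, choose a member $o$ and replace every $v_i$ by $\tilde v_i=\operatorname{sign}(\hat X_{io})v_o$. Draw a standard Gaussian vector $\gamma$, and output $\hat f_i=\operatorname{sign}(\gamma^T\tilde v_i)$ and $\hat F=\operatorname{diag}(\hat f)$.

### 3.4 Provable Guarantees

Let $\xi_e=f_if_jS_eS'_e/\eta-w_e$ be the noise in eq. (1). For an array $a$ and a weighted graph $v$, define
$$\Psi(a;v)=\sup_{X\succeq0,\ X_{ii}=1}\Big\{\Big|\sum_ea_e(1-X_e)\Big|-\sum_ev_e(1-X_e)\Big\}.$$
This measures how far the noise $a$ can outweigh the signal $v$. It is nonnegative, convex in $a$ and nonincreasing in $v$. It is also subadditive and positively homogeneous in $(a,v)$.

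We split the error into two terms.

**Lemma 2.** *With the expectation taken over Step 4,*
$$\mathbb E\sum_ew_e1[\hat f_i\hat f_j\ne f_if_j]\lesssim1+\underbrace{\sum_{e\notin A_L}\frac{w_e}{\omega_e}}_{\text{Lemma 3}}+\underbrace{\sum_{k=0}^L2^k\Psi(2\xi1_{A_k};w1_{A_k})}_{\text{Lemma 7}}.$$

The next lemma shows that Steps 1 and 2 find suitable weights.

**Lemma 3.** *With probability at least $0.98$ over $S'_0,S'_1,S'_2$:*

1. *$w_e\asymp\tilde w_e$ on heavy pairs, and $w_e\lesssim1/K$ on light pairs.*
2. *$\sum_{e\notin A_L}w_e/\omega_e\lesssim p$.*
3. *$\sum_{k=0}^L2^kh_k\lesssim p$, where $h_k=\sum_{i\in V_k}\big(1+\sum_{j:\{i,j\}\in\Lambda_k}w_{ij}\big)^{-1}$.*

To bound the second term, we first remove the dependence between entries.

**Lemma 4.** *Let $E,E'$ be the off-diagonal errors of two independent sample covariances. Suppose they use $N,N'\ge p/10$ centered Gaussian vectors with covariances at most $2I$. For every nonnegative convex $\Phi$,*
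$$\mathbb E\Phi(E)\le\mathbb E\Phi\Big(\frac{\chi g}{\sqrt N}\Big),\qquad \mathbb E\Phi(E\circ E')\le\mathbb E\Phi\Big(\frac{\chi\, g\circ g'}{\sqrt{NN'}}\Big)\le\mathbb E\Phi\Big(\frac{\chi\ell}{\sqrt{NN'}}\Big).$$
*Here $g,g'$ have independent standard Gaussian entries, and $\ell$ has independent standard Laplace entries. In each statement, $\chi\ge1$ is an independent scalar with $\mathbb E\chi^4\le C$.*

Call an array $a$ *$\nu$-adapted* to $v$ if its entries are independent and $\mathbb E\exp(ta_e)\le\exp(\nu^2v_et^2/2)$ for all $t\in\mathbb R$. The following estimate improves with connectivity and contains no logarithm.

**Lemma 5.** *Let $v$ be a weighted graph with $r_0$ connected components, and let $a$ be $\nu$-adapted to it, with $\nu\ge1$. Then*
$$\mathbb E\Psi(a;v)\lesssim\nu^4\rho(v),\qquad\rho(v):=\sum_{t\ge0}2^{-t}\big(r(2^t)-r_0\big).$$

When all weights are small, degrees can replace connectivity. They also control noise on pairs that carry no signal.

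**Lemma 6.** *Let $v$ be a weighted graph on $V\subseteq\{1,\dots,p\}$ with all weights at most $\tau$. Put $b_i=1+\sum_jv_{ij}$ and $h=\sum_{i\in V}1/b_i$, and let $\nu\ge1$. Then $\mathbb E\Psi(a;v)\lesssim\nu^4(h+p\tau)$ in each of these cases:*

1. *$a$ is $\nu$-adapted to $v$.*
2. *$a_e=\beta_e\ell_e/\sqrt p$ for a fixed array $\beta$ supported inside $V$, with $|\beta_e|\le\nu$.*

**Lemma 7.** *Conditionally on any $S_0',S_1',S_2'$ in the event of Lemma 3,*
$$\sum_{k=0}^L2^k\,\mathbb E\Psi(2\xi1_{A_k};w1_{A_k})\lesssim p.$$

These estimates give our main result, which matches Theorem 1.

**Theorem 2.** *Under Definition 1, Steps 1–4 run in polynomial time. If $\Sigma$ and $\Sigma'$ are sign-flip equivalent, then with probability at least $0.9$,*
$$\|\Sigma-\hat F\Sigma'\hat F\|_{\mathcal F}^2\le C\Big(\frac pn+\frac{p^{3/2}}{\sqrt{nm}}\Big).$$

*Proof.* The costly steps are polynomially many minimum cuts and one semidefinite program with $O(p^3)$ constraints. The left side equals $8\sum_e\Sigma_e^21[\hat f_i\hat f_j\ne f_if_j]$. Apply Lemmas 1, 2, 3 and 7 and Markov's inequality. □

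The bound does not depend on $\zeta$, so the loading estimates need not be consistent.

## 4 APPLICATION: TWO-SAMPLE TESTING OF LATENT COVARIANCES

We now drop the assumption of equivalence and test it, using three unused batches from each group. On the first, estimate $\sigma_i^2$ by the mean square $\hat\sigma_i^2$ of $x_i$ along a fixed unit vector orthogonal to $\hat c_i$. On the other two, subtract $\operatorname{diag}(\hat\sigma_i^2)$ from the sample covariance of the scores to obtain $\hat\Sigma_1$ and $\hat\Sigma_2$. In the spirit of Li and Chen (2012), set
$$T=\big\langle\hat\Sigma_1-\hat F\hat\Sigma_1'\hat F,\ \hat\Sigma_2-\hat F\hat\Sigma_2'\hat F\big\rangle .$$

**Corollary 1.** *There are constants $C_1,C_2$ for which the polynomial-time test that rejects when $T>C_1p(\eta+\zeta^2)$ behaves as follows. It accepts with probability at least $0.89$ if $\operatorname{dist}(\Sigma,\Sigma')=0$. It rejects with probability at least $0.99$ if $\operatorname{dist}^2(\Sigma,\Sigma')\ge C_2p(\eta+\zeta^2)$.*

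By Theorem 1, the test is minimax optimal whenever $\zeta^2\lesssim\eta$.

Suppose that the loadings are $s$-sparse and the latent variances are bounded below. Let $Q$ be the total observed dimension. If its penalty is at least the entrywise error of its input, the sparse PCA program used by Long, Song and Honorio (2026) estimates $c_ic_i^T$ with Frobenius error at most $4s/\Sigma_{ii}$ times the penalty (Vu et al., 2013). Running it on a held-out half of each group and taking leading eigenvectors gives $\zeta\lesssim s^2\log Q/n$ with high probability. Thus, for equal groups and $\varepsilon\le1$, separation $\varepsilon$ is detected once
$$n\gtrsim\frac{p^{3/2}}{\varepsilon^2}+\frac{s^2\sqrt p\,\log Q}{\varepsilon}.$$
For small $\varepsilon$, no test can improve the first term. With known signs it would be $p/\varepsilon^2$.

## 5 CONCLUDING REMARKS

Sign flips have a polynomial statistical cost when two groups are compared, but computational efficiency costs only a further constant factor. Our results are theoretical, assume Gaussian data, and do not optimize constants. It remains to find the efficient rate for $n<p$, where only large separations are detectable. Another question is whether the method extends to vector-valued latent variables, for which each sign becomes a rotation.

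# Supplementary Material

## A Necessity of the Rate $p\eta$

Here we prove Theorem 1. The second-moment calculation parallels that of Wu, Xu and Yu (2023) for unlabeled graphs.

**Priors.** Let $k=\lfloor p/2\rfloor$ and
$$a^2=\kappa\max\{1/(kn),\,1/\sqrt{knm}\},$$
where $\kappa\le1/9$ is a small constant. Let $B$ be a $k\times k$ matrix with independent $N(0,a^2)$ entries. Set $z=\frac12(u,Bu+g)$, where $u,g$ are independent standard Gaussian vectors. If $p$ is odd, append an independent coordinate of variance $1/4$.

Since $a^2k\le1/9$, we have $\|B\|\le1$ with probability $1-o(1)$ as $p\to\infty$. The map $(u,g)\mapsto(u,Bu+g)$ and its inverse then have norm at most $2$, so the spectrum of $\Sigma$ lies in $[1/16,1]$.

The second group uses a matrix $B'$. Under the null prior, $B'_{ij}=s_it_jB_{ij}$ for independent uniform signs $s_i,t_j$, so the distance is zero. Under the alternative prior, $B'$ is an independent copy of $B$.

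Under the alternative, for fixed signs, $\sum_{ij}(B_{ij}-s_it_jB'_{ij})^2/(2a^2)$ is chi-squared with $k^2$ degrees of freedom. It is below $k^2/2$ with probability at most $e^{-k^2/16}$. A union bound over the $4^k$ sign choices gives $\operatorname{dist}^2\ge a^2k^2/8\gtrsim\kappa p\eta$ with probability $1-o(1)$.

**Reduction.** Let $U$ be the $k\times n$ matrix of samples of $u$. Its law does not depend on $B$, and $\|U\|\le3\sqrt n$ with probability $1-o(1)$. On this event, the data can be simulated from $U$ and $Y=B+G/(3\sqrt n)$, where $G$ is standard Gaussian. Indeed, the rows of $YU-BU$ have covariance $U^TU/(9n)\preceq I$, and we can add the missing noise. Treating the second group in the same way, it suffices to bound the total variation distance between the two laws of $(Y,Y')$.

**Second moment.** Standardize the entries of $Y$ and $Y'$. Under the alternative they are independent. Under the null, given the signs, the pairs $(Y_{ij},Y'_{ij})$ are independent with correlations $s_it_j\theta$, where
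$$\theta^2=\frac{9na^2}{1+9na^2}\cdot\frac{9ma^2}{1+9ma^2}\le\min\{9na^2,81nma^4\}\le\frac{9\kappa}k .$$
Under independence, the likelihood ratios of standard bivariate normals with correlations $\theta_1,\theta_2$ have inner product $(1-\theta_1\theta_2)^{-1}$. Hence one plus the chi-squared divergence equals
$$\mathbb E\prod_{i,j}(1-\theta^2s_it_j)^{-1}\le e^{k^2\theta^4}\,\mathbb E\exp\Big(\theta^2\sum_is_i\sum_jt_j\Big)\le\frac{e^{k^2\theta^4}}{\sqrt{1-k^2\theta^4}}.$$
This is arbitrarily close to $1$ for small $\kappa$. Conditioning the priors on the likely events above changes total variation by $o(1)$. This proves claim 1.

**Alignment.** Suppose that an estimator has squared error at most $\beta$ with probability at least $0.9$ on every equivalent pair. Using a second set of samples and eq. (4) below with $\zeta=0$, we obtain a test for squared separation $C(\beta+p/n)$. Claim 1 gives $\beta+p/n\gtrsim p\eta$.

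It remains to show $\beta\gtrsim p/n$. Let $\Sigma'$ have $k$ diagonal blocks of size two, with diagonal $1/2$ and off-diagonal $c/\sqrt n$. Obtain $\Sigma$ by giving these off-diagonal entries independent uniform signs. By Pinsker's inequality, the two $n$-sample laws of a block are within total variation $1/2$ for small $c$.

We can therefore generate each block so that, independently with probability $1/2$, its data do not depend on its sign. The number of misaligned blocks then dominates a $\operatorname{Binomial}(k,1/4)$ variable. Each costs $8c^2/n$, which proves claim 2. □

## B Proofs

We twice use a peeling bound. Let $G(R)\ge0$ be random and nondecreasing in $R$, with $\|G(R)\|_{L^8}\lesssim R_0^{1/4}R^{3/4}$ for all $R\ge R_0>0$. For any fixed constant $c>0$,
$$\mathbb E\sup_{y\ge0}\{G(\max(y,R_0))-cy\}\lesssim R_0.\tag{2}$$
Indeed, the supremum is at most $G(R_0)+\sum_{j\ge1}(G(2^jR_0)-c2^{j-1}R_0)_+$. Since $(x-y)_+\le x^8/y^7$, the $j$th summand has expectation $O(2^{-j}R_0)$.

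### B.1 Proof of Lemma 1

Let $\alpha_i=\hat c_i^Tc_i\in[1-\zeta/2,1]$. Then $\Gamma_{ij}=\alpha_i\alpha_j\Sigma_{ij}+\sigma_i^21[i=j]$. All claims follow from $1/4\le\alpha_i\alpha_j\le1$, $1-\alpha_i\alpha_j\le\zeta$, $\Sigma\preceq I$ and $\|\Sigma\|_{\mathcal F}\le\sqrt p$. □

### B.2 Proof of Lemma 2

Put $d_e=1-f_if_j\hat X_e$, which is at least $1-|\hat X_e|$. We first show that $e$ is rounded wrongly with probability
$$\pi_e\lesssim\min\{\sqrt{d_e},\,Kd_e\}.$$
We may assume $d_e<1/2$. Since $\|v_i-\tilde v_i\|\le\sqrt{2\Delta}\le1/2$,
$$\|\tilde v_i-f_if_j\tilde v_j\|\le\sqrt{2d_e}+2\sqrt{2\Delta}<2.$$
If $i,j$ share a cluster, the left side is $0$ or $2$. It is thus $0$, and the pair is correct. Otherwise, the hyperplane errs with probability at most half the left side. Given $\Delta$, the error probability is therefore at most
$$C\min\{1,d_e\log p/\Delta\}(\sqrt{d_e}+\sqrt\Delta).$$
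This is $O(Kd_e)$, because $\log p/\Delta\lesssim K$. Also, the sum of $\min\{\sqrt\Delta,d_e\log p/\sqrt\Delta\}$ over all dyadic $\Delta$ is $O(\sqrt{d_e\log p})$. Averaging over the $\lceil\sqrt{\log p}\rceil$ scales gives $\pi_e\lesssim\sqrt{d_e}$.

Let $\mathcal E=\sum_e\omega_ew_ed_e$. On $A_L$ use $K\le\omega_e$, and elsewhere use $\sqrt{d_e}\le1/\omega_e+\omega_ed_e$. This gives
$$\sum_ew_e\pi_e\lesssim\sum_{e\notin A_L}w_e/\omega_e+\mathcal E.$$
Since $ff^T$ is feasible in eq. (1), we have $\sum_e\omega_e(w_e+\xi_e)d_e\le1$. Hence
$$\mathcal E\le2\Big|\sum_e\omega_e\xi_ed_e\Big|-\mathcal E+2\le\Psi(2\omega\circ\xi;\omega\circ w)+2,$$
where we took $X=F\hat XF$ in the definition of $\Psi$. Subadditivity finishes the proof. □

### B.3 Proof of Lemma 3

**Claim 1.** Note that $m\eta\ge\sqrt p$. By Bernstein's inequality, all entries of $S_0'-\Gamma'$ are at most $\frac12\sqrt{\eta/K}$ in magnitude, except with probability $2p^2\exp(-cp^{1/6})\le0.01$. Claim 1 follows from Lemma 1.

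**A uniform bound.** Let $w'_e=(\Gamma'_e)^2/\eta\asymp w_e$ on light pairs, and $w'_e=0$ elsewhere. Given $S'_0$, we show that with probability at least $0.99$,
$$|\hat w(U,V)-w'(U,V)|\le\tfrac12w'(U,V)+C\sqrt{p|U|}\quad\text{for all }U,V.\tag{3}$$
On light pairs, $\hat w-w'=(\Gamma'\circ E_1+\Gamma'\circ E_2+E_1\circ E_2)/\eta$, where $E_j=S'_j-\Gamma'$.

For each linear term, apply Lemma 4 to the nonnegative convex function $\max_{U,V}\{|a(U,V)|-w'(U,V)/4\}$. After the replacement, and given $\chi$, the sum $a(U,V)$ is centered Gaussian with variance at most $C\chi^2w'(U,V)/\sqrt p$. Thus $\mathbb E\exp(\lambda(\pm a(U,V)-w'(U,V)/4))\le1$ for $\lambda=c\sqrt p/\chi^2$. The expected maximum is at most $\mathbb E[\log(2\cdot4^p)/\lambda]\lesssim\sqrt p$.

For the product term, use Lemma 4 and the contraction principle. A $p\times p$ Laplace matrix has expected operator norm $O(\sqrt p)$, so this term has expected operator norm $O(\sqrt p/(m\eta))=O(1)$. Markov's inequality gives eq. (3).

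**Claim 2.** We have $\omega_e\ge2^k$ on $A_k$. By claim 1 and (S) applied to $\tilde w$, heavy pairs contribute at most
$$C\Big(p+\sum_{k\ge1}\big(r(2^{k+1})-r(2^k)\big)\Big)\lesssim p.$$
For light pairs, let $U=V_{k-1}\setminus V_k$. Summing degrees at the times of deletion gives $\frac12\hat w(U,U)+\hat w(U,V_k)\le2^k|U|$. By eq. (3), the set $\Lambda_{k-1}\setminus\Lambda_k$ has $w'$-weight at most $2^{k+1}|U|+Cp$. Divide by $2^{k-1}$ and sum over $k$.

**Claim 3.** For $k\ge1$, let $U_k=\{i\in V_k:w'(\{i\},V_k)<2^k/3\}$. By construction and eq. (3),
$$2^k|U_k|\le\hat w(U_k,V_k)\le2^{k-1}|U_k|+C\sqrt{p|U_k|}.$$
Hence $|U_k|\lesssim4^{-k}p$.

Fix a vertex $i$, and let $k$ be the last index with $i\in V_k$. Its light degree in each earlier set is at least that in $V_k$. Its total contribution to $\sum_j2^jh_j$ is therefore $O(2^k/(1+w'(\{i\},V_k)))$. This is $O(1)$ if $k=0$ or $i\notin U_k$, and $O(2^k)$ otherwise. The total is $O(p+\sum_k2^k|U_k|)=O(p)$. □

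### B.4 Proof of Lemma 4

We begin with the standard Gaussian decoupling argument. Let $Y$ be the $p\times N$ data matrix and $\bar Y$ an independent copy. By Jensen's inequality, we may replace $NE$ by the off-diagonal part of
$$YY^T-\bar Y\bar Y^T=AB^T+BA^T,\qquad A,B=(Y\pm\bar Y)/\sqrt2.$$
Here $A,B$ are independent copies of $Y$. Adding independent centered noise to each, and applying Jensen's inequality again, we may assume that their columns have covariance $2I$.

Given $A$, the columns of $AB^T$ are independent $N(0,2AA^T)$ vectors. Add noise to raise their covariance to $2\max(\|A\|^2,N)I$. This proves the first statement with $\chi=2\max(\|A\|/\sqrt N,1)$, whose fourth moment is bounded since $N\ge p/10$.

Applying the first statement conditionally to $E$ and then to $E'$ gives the Gaussian product bound. Finally, a sum of two independent products of standard Gaussians has characteristic function $(1+t^2)^{-1}$, so it is standard Laplace. One more application of Jensen's inequality finishes the proof. □

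### B.5 Proof of Lemma 5

Within each connected component, link the $1$-strong components by a tree, adding weight $1$ to each linking pair. This lowers $\Psi$ by at most $2(r(1)-r_0)\le2\rho(v)$. It preserves adaptedness and does not increase $\rho$. We may therefore assume $r(1)=r_0$, in which case
$$\rho=\sum_{t\ge0}2^{-t}\big(r(2^{t+1})-r(2^t)\big).$$
We may also assume $\rho>0$, since otherwise $v=a=0$.

**A random forest.** We use the fractional form of the tree-packing theorem (Nash-Williams, 1961): if all cuts of a weighted multigraph have weight at least $\kappa$, there is a random spanning tree containing each edge $e$ with probability at most $2v_e/\kappa$.

Apply this inside each $2^t$-strong component, after contracting its $2^{t+1}$-strong components. Give each chosen edge length $\lambda_e=2^{-t}$. The union over all components and all $t$ is a spanning forest $\mathcal T$ of total length $\rho$. Each edge is eligible at only one level, so for every $u$,
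$$\mathbb E\sum_{e\in\mathcal T}(\nabla_eu)^2/\lambda_e\le2\sum_ev_e(\nabla_eu)^2.$$

**Entropy.** Choose a root in each connected component. Let $\mathcal K_R$ contain the vectors that vanish at the roots and satisfy $\sum_ev_e(\nabla_eu)^2\le R$. The last display and Cauchy–Schwarz give $\|u\|_\infty\le\sqrt{2R\rho}$ on $\mathcal K_R$.

Take a finite subset of $\mathcal K_R$ that is $\delta$-separated in $\|\cdot\|_\infty$. By Markov's inequality, some forest satisfies $\sum_{e\in\mathcal T}(\nabla_eu)^2/\lambda_e\le4R$ for at least half of its points. Walk around each tree of this forest from its root, crossing every edge twice. Concatenate the walks, interpolate $u$ linearly along them, and rescale time from $[0,2\rho]$ to $[0,1]$.

This map preserves sup-norm distances. It sends those points to functions with $\phi(0)=0$ and $\int_0^1(\phi')^2\le16R\rho$. That class has sup-norm metric entropy $O(\sqrt{R\rho}/\delta)$ (Birman and Solomjak, 1967). Therefore the covering numbers satisfy
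$$\log\mathcal N(\mathcal K_R,\|\cdot\|_\infty,\delta)\lesssim\sqrt{R\rho}/\delta.$$
The additive $\log2$ is absorbed, since one ball suffices when $\delta\ge\sqrt{2R\rho}$.

**Chaining.** Define
$$Y(u)=\sum_ea_e(\nabla_eu)^2,\qquad W(u)=\sum_ev_e\big((\nabla_eu)^2+(\nabla_eu)^4\big),$$
and let $G(R)=\sup_{W(u)\le R}|Y(u)|$. Both functions are unchanged by adding a constant on a connected component, so we may restrict the supremum to $\mathcal K_R$. On this set, $Y$ has sub-Gaussian increments in the metric
$$D(u,u')^2=\nu^2\sum_ev_e\big((\nabla_eu)^2-(\nabla_eu')^2\big)^2\le16\nu^2R\|u-u'\|_\infty^2.$$
The quartic term of $W$ gives $D(u,0)\le\nu\sqrt R$. The diameter is thus $O(\nu\min\{\sqrt R,R\sqrt\rho\})=O(\nu\rho^{1/4}R^{3/4})$. The tail form of Dudley's inequality yields
$$\|G(R)\|_{L^8}\lesssim\nu\rho^{1/4}R^{3/4}+\int_0^{\nu\sqrt R}\sqrt{\frac{\nu R\sqrt\rho}{\delta}}\,d\delta\lesssim\nu\rho^{1/4}R^{3/4}.$$
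By eq. (2) with $R_0=\nu^4\rho$, we have $\mathbb E\sup_u\{|Y(u)|-W(u)/26\}\lesssim\nu^4\rho$.

**Passing to matrices.** Fix $X$ in the definition of $\Psi$, and let $u\sim N(0,X)$ and $d_e=1-X_e\le2$. Then $\mathbb E_uY(u)=2\sum_ea_ed_e$, and
$$\mathbb E_uW(u)=\sum_ev_e(2d_e+12d_e^2)\le26\sum_ev_ed_e.$$
Thus $\Psi(a;v)\le\sup_u\{|Y(u)|-W(u)/26\}$. □

### B.6 Proof of Lemma 6

We work on the vertex set $V$, which we may assume is nonempty.

**Case 1.** Let $\kappa\ge1$. By (S), at least half of the $\kappa$-strong components have boundary weight at most $4\kappa$. If such a component has no vertex with $b_i\le9\kappa$, each of its vertices has internal degree at least $4\kappa$. It then has at least $4\kappa/\tau$ vertices. Hence
$$r(\kappa)\le2\,|\{i:b_i\le9\kappa\}|+p\tau/(2\kappa).$$
Summing over $\kappa=2^t$ with weights $2^{-t}$ gives $\rho(v)\lesssim h+p\tau$. Apply Lemma 5.

**Case 2.** Let $R\ge R_0:=\nu^2(h+p\tau)$. Define
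$$W(u)=\sum_ev_e(\nabla_eu)^2+\sum_i\frac{u_i^2}{b_i},\qquad\mathcal K_R=\{u:\|u\|^2\le p,\ W(u)\le R\},$$
and $G(R)=\sup_{u\in\mathcal K_R}|u^Tau|$.

Theorem 3.1 of Adamczak et al. (2012) implies the following. Let $\mathcal K$ be a symmetric convex body of Euclidean radius $\varrho$, and let the matrix $M$ and vector $y$ have independent standard Laplace entries. Then
$$\mathbb E\sup_{u,u'\in\mathcal K}u^TMu'\lesssim\varrho\,\mathbb E\sup_{u\in\mathcal K}y^Tu.$$
With the contraction principle, this gives $\mathbb EG(R)\lesssim\nu\,\mathbb E\sup_{\mathcal K_R}y^Tu$.

Let $B=\operatorname{diag}(b_i)$, and let $\mathcal L$ be the Laplacian of $v$. Then
$$u=B^{-1}\mathcal Lu+B^{-1}u+B^{-1}vu.$$
On $\mathcal K_R$ we have $\|B^{-1/2}u\|^2\le R$. Since $\mathcal L\preceq2B$, we also have $\|B^{-1/2}\mathcal Lu\|^2\le2R$. Finally, $\|B^{-1}v\|_{\mathcal F}^2\le\tau h$. Consequently,
$$\mathbb E\sup_{\mathcal K_R}y^Tu\le3\sqrt R\,\mathbb E\|B^{-1/2}y\|+\sqrt p\,\mathbb E\|vB^{-1}y\|\lesssim\sqrt{Rh}+\sqrt{p\tau h}.$$
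Thus $\mathbb EG(R)\lesssim\sqrt{RR_0}$. Since $G(R)$ is a seminorm of a log-concave vector, Borell's lemma gives the same bound in $L^8$.

Fix $X$, let $\mathcal E=\sum_ev_e(1-X_e)$, and take $R=\max(\mathcal E,R_0)$. By homogeneity,
$$|u^Tau|\le G(R)\big(\|u\|^2/p+W(u)/R\big)\quad\text{for every }u.$$
Averaging over $u\sim N(0,X_{VV})$, for which $\mathbb EW(u)=2\mathcal E+h$, gives $|\langle a,X\rangle|\le4G(R)$. The all-ones vector lies in $\mathcal K_R$, so $|\sum_ea_e(1-X_e)|\le\frac52G(R)$. Eq. (2) now gives $\mathbb E\Psi(a;v)\lesssim R_0$. □

### B.7 Proof of Lemma 7

Replacing $S',\Gamma'$ by $FS'F,F\Gamma'F$, we may take $f_i=1$ for all $i$. With $E=S-\Gamma$ and $E'=S'-\Gamma'$, we have, off the diagonal,
$$\xi=(E\circ\Gamma'+\Gamma\circ E'+E\circ E')/\eta.$$
These errors are independent of the sets $A_k$. By subadditivity and convexity of $\Psi$, we can treat $H_k$ and $\Lambda_k$ separately, and each of the three noise terms separately. This multiplies the noise by a constant.

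Apply Lemma 4 and condition on $\chi$. Since $\eta m\ge\eta n\ge1$, Lemma 1 shows that the two linear terms become $C\chi$-adapted to $w$. Since $\eta\sqrt{nm}\ge\sqrt p$, the product term becomes a multiple of $g\circ g'$, or of $\ell$, with coefficient at most $C\chi/\sqrt p$.

**Light pairs.** Lemma 6 applies to all three terms with $V=V_k$ and $\tau=C/K$. By claim 3 of Lemma 3, their total contribution is at most
$$C\sum_{k=0}^L2^k(h_k+p/K)\lesssim p.$$

**Heavy pairs.** Here $w_e\asymp\tilde w_e\ge1/K$. Given also $g'$, the product term is $\nu$-adapted to $\tilde w$, with
$$\nu^2=C\chi^2\big(1+K\max_e(g'_e)^2/p\big),\qquad\mathbb E\nu^4\le C.$$
By monotonicity, homogeneity and Lemma 5, level $k$ contributes $O(2^k\rho(\tilde w1_{H_k}))$.

For $k=0$ this is $O(p)$. For $k\ge1$, the connected components of $\tilde w1_{H_k}$ are the $2^k$-strong components of $\tilde w$, and the stronger components are unchanged. With $r$ referring to $\tilde w$,
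$$\sum_{k\ge1}2^k\rho(\tilde w1_{H_k})\le\sum_{k\ge1}\sum_{t\ge k}2^{k-t}\big(r(2^{t+1})-r(2^t)\big)\le2p.\qquad\square$$

### B.8 Proof of Corollary 1

Condition on any $\hat F$ independent of the three test batches, and let $D=\Sigma-\hat F\Sigma'\hat F$. A unit vector orthogonal to $\hat c_i$ has squared inner product at most $\zeta$ with $c_i$. Thus $\hat\sigma_i^2$ has bias at most $\zeta$ and variance $O(1/n)$.

Given the noise estimates, the two factors of $T$ are independent with a common mean $\bar D$. By Lemma 1,
$$\mathbb E\|\bar D-D\|_{\mathcal F}^2\lesssim p/n+p\zeta^2.$$
A batch covariance $S$ from either group satisfies $\operatorname{Var}\langle S,M\rangle\lesssim\|M\|_{\mathcal F}^2/n$ for every fixed symmetric $M$, and $\mathbb E\|S-\mathbb ES\|_{\mathcal F}^2\lesssim p^2/n$. Hence $T$ has conditional mean $\|\bar D\|_{\mathcal F}^2$ and conditional variance $O(\|\bar D\|_{\mathcal F}^2/n+p^2/n^2)$. By the inequalities of Markov and Chebyshev, with probability at least $0.99$,
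$$\tfrac14\|D\|_{\mathcal F}^2-C\Big(\frac pn+p\zeta^2\Big)\le T\le4\|D\|_{\mathcal F}^2+C\Big(\frac pn+p\zeta^2\Big).\tag{4}$$
Under the null, Theorem 2 gives $\|D\|_{\mathcal F}^2\lesssim p\eta$ with probability at least $0.9$. Under the alternative, $\|D\|_{\mathcal F}\ge\operatorname{dist}(\Sigma,\Sigma')$ for every $\hat F$. Choosing $C_1$ and then $C_2$ large enough proves both claims. □
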